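# The Price of an Unknown Manipulation Radius: Stackelberg Regret Trade-offs for Finite Sets of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly deploys one of $K$ linear classifiers against agents who value acceptance and can move their features by at most $\delta$, at a private cost. She observes only the reported features and the true labels. Chen, Liu and Podimata, who introduced $\delta$-bounded agents, assume that $\delta$ is known and list this assumption among their open questions. We determine what that knowledge is worth.

With $\delta$ known, Stackelberg regret $\tilde O(\sqrt{m_\delta T})$ is attainable, where $m_\delta\le K$ is the largest number of decision boundaries within distance $\delta$ of a point. We construct $K$ classifiers in three dimensions on which every learner who is not told $\delta$ exceeds $\sqrt{m_\delta T}$ by a factor $\Omega(K^{1/4})$ at some radius. An oracle-free algorithm matches this factor, and the whole trade-off between radii, up to logarithms. The polynomial loss disappears if costs are convex. If the learner only has to tell truthful agents from strategic ones, we bound the trade-off by a crossing number of the classifiers and give classifiers for which that bound is tight up to logarithms. All results are for horizons $T$ at least polynomial in $K$.

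## 1 Introduction

Consider a lender who screens applications with a linear rule. She knows that applicants polish their files, and she believes that a file can only be changed a little. This belief is useful. An application far from a candidate rule's boundary tells her how that rule would have performed, even though she did not deploy it. Chen, Liu and Podimata [9] build their Grinding Algorithm on this inference, with a known bound $\delta$ on the size of a manipulation.

The lender is unlikely to know $\delta$. She might hope to learn it as she goes, since rational agents are consistent: a report that fools one rule is available against every other rule that accepts it. We show that this hope fails. Long manipulations can be arranged to look almost exactly like arbitrarily short ones, and guarding against them has a polynomial cost.

### 1.1 Our Results and Techniques

We study a predefined set of $K$ classifiers, as in the opening of Section 4 of [9] and the first simulations there. Agents value acceptance only, and $T$ is at least polynomial in $K$. Write $\mathcal R_\delta$ for a learner's worst-case Stackelberg regret against $\delta$-bounded agents.

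**The lower bound.** In any dimension $d\ge3$, and for any $\delta_1\in(0,1)$, we construct $K$ classifiers such that every learner satisfies
$$\mathcal R_{\delta_0}\cdot\mathcal R_{\delta_1}=\Omega(KT)\qquad\text{for every }0<\delta_0\le\delta_1$$
(Theorem 3.1). For small $\delta_0$, a learner who is told the radius attains $\tilde O(\sqrt T)$ at $\delta_0$ and $\tilde O(\sqrt{KT})$ at $\delta_1$. The second rate is that of EXP3, which ignores the reports. Thus a learner who keeps the guarantee of EXP3 at $\delta_1$ cannot improve on it, beyond logarithms, at *any* positive radius. The bound uses i.i.d. agents, and it holds even if the learner may deploy every linear classifier.

The construction places a chain of short manipulations along each decision boundary. On one boundary we redirect every agent to his neighbor's destination and add one agent at the end of the chain. The distribution of reports changes only at the two ends. Those ends are shared by all the chains, so the change is masked by a constant fraction of the population.

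**A matching algorithm.** For every $B\ge\sqrt T$, one learner attains $\mathcal R_\delta=\tilde O(B+m_\delta T/B)$ for all $\delta$ at once (Theorem 4.1). The worst-case price of an unknown radius, relative to $\sqrt{m_\delta T}$, is therefore $\tilde\Theta(K^{1/4})$.

**What the lower bound needs.** It needs non-convex costs, which the model of [9] was designed to admit. With convex costs, $\tilde O(\sqrt{m_\delta T})$ is attainable without knowing $\delta$ (Theorem 4.2).

It also needs $\delta_0>0$. For $\delta_0=0$ and fixed $d\ge3$, the worst-case product of the two regrets lies between $\Omega(K^{1-2/d}T)$ and $\tilde O(K^{1-1/d}T)$ (Theorems 3.2 and 4.3). One learner can always combine $\tilde O(\sqrt T)$ against truthful agents with $\tilde O(\sqrt{KT})$ against strategic ones if $d=2$, but not if $d\ge5$.

### 1.2 Related Work

The closest work is [9]. Its published version adds a lower bound that uses truthful agents and does not concern adaptation. Our proofs do not rely on the results of either version.

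Dong et al. [12] treat structured convex costs under convex losses. Ahmadi et al. [2] handle an unknown radius when the data are separable and all agents share a norm cost. For a known manipulation graph, Hutton, Melrod and Shao [14] obtain regret $O(\sqrt{T\log K})$ with an improper learner. Shao, Blum and Montasser [17] and Cohen et al. [11] give worst-case bounds for unknown manipulation structures. We ask instead whether one learner can match the known-radius guarantee at every radius.

Trade-offs of the form $B+mT/B$ are familiar from bandits and model selection [15, 1, 16]. Zhang [18] studies a related trade-off for a follower's unknown rationality level. Our change of measure, which uses one slightly favored action, follows Lattimore [15]. The new difficulty is that a report carries information about every classifier, so the hard instance must be hidden from all of them using only rational behavior.

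Our algorithms borrow arm-dependent learning rates from [6] and the combination of entropy and log-barrier from [5]. The spanning paths are those of Chazelle and Welzl [8]. Our use of lattice points on a paraboloid is in the spirit of Behrend's construction [4]. The value of side observations, and the danger of not knowing which ones are available, are studied in [3, 10].

## 2 Model

Features lie in $[0,1]^d$. A linear classifier $\alpha\in[-1,1]^{d+1}$ accepts $z$ if $h_\alpha(z):=\mathbb 1\{\langle\alpha,(z,1)\rangle\ge0\}$ equals one. The learner knows $T$ and a set $\mathcal A$ of $K\ge2$ classifiers with nonzero normals. We identify $\mathcal A$ with $[K]$, and write $H_j$ for the boundary hyperplane of $j$.

An agent has true features $x$, a label $y\in\{-1,+1\}$, and a lower semicontinuous cost $c:[0,1]^d\to[0,\infty]$ that vanishes exactly at $x$. The sequence of agents is chosen in advance, possibly at random. Round $t$ proceeds as follows.

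1. The learner draws a classifier $\alpha_t$ and shows it to the agent.
2. The agent reports a maximizer $r_t(\alpha_t)$ of $h_{\alpha_t}(z)-c_t(z)$. He breaks ties by a fixed rule that favors acceptance.
3. The learner observes $r_t(\alpha_t)$ and $y_t$. Her loss $\ell_t(\alpha_t)$ is $1$ if the report is misclassified, and $0$ otherwise.

Observing the original label is the variant in footnote 4 of [9]. An agent moves only if $x_t$ is rejected, and then only to an accepted point of cost at most $1$. Hence
$$h_j(r_t(i))\le h_j(r_t(j))\qquad\text{for all }i,j.\tag{1}$$
In the terminology of [9], negative agents play a Purely Adversarial game and positive agents a Purely Cooperative one.

An agent is *$\delta$-bounded* if $c(z)\le1$ implies $\|z-x\|_2\le\delta$. He is *truthful* if he is $0$-bounded. A *jumper* from $x$ to $z$ has true features $x$, cost $1/2$ at $z$, and cost $2$ outside $\{x,z\}$.

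**Definition 2.1 (Worst-case Stackelberg regret).** For a given learner, $\mathcal R_\delta$ is the supremum over sequences of $\delta$-bounded agents of
$$\mathbb E\sum_{t=1}^T\ell_t(\alpha_t)-\min_{j\in\mathcal A}\mathbb E\sum_{t=1}^T\ell_t(j).$$

**Definition 2.2 (Crowding).** We set $m_\delta=\max\{1,\ \max_{x\in[0,1]^d}|\{j:\operatorname{dist}(x,H_j)\le\delta\}|\}$.

Our algorithms deploy only members of $\mathcal A$. Our lower bounds allow the learner to deploy any linear classifier.

## 3 Concealed Manipulation

This section reduces lower bounds to a geometric condition and then gives two ways to satisfy it. The proofs are in Appendix A.

Let $S(z)\subseteq[K]$ be the set of classifiers that accept $z$. A pair $(x,z)$ is *private to $j$* if $S(z)\setminus S(x)=\{j\}$. A jumper on such a pair moves against $j$ and against no other member of $\mathcal A$. For a finite measure $P$ on pairs, let $|P|$ be its total mass. Let $\partial P(p)$ be the mass of pairs ending at $p$ minus the mass of pairs starting at $p$.

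**Definition 3.1 (Concealment).** Suppose that the $H_j$ are distinct. A *concealment of strength $k\in(0,K]$* consists of:

- a finite set $X\subset(0,1)^d$ that avoids every $H_j$ and contains a point accepted by exactly one classifier;
- a probability distribution $\mu$ on $X$ with smallest mass $\mu_{\min}>0$;
- for each $j$, finite measures $P_j,Q_j$ on pairs in $X^2$ private to $j$, with
$$|Q_j|-|P_j|=1,\qquad\sum_{p\in X}\frac{(\partial Q_j(p)-\partial P_j(p))^2}{\mu(p)}\le\frac Kk.$$

So $Q_j$ contains more manipulation than $P_j$, but the two produce similar reports.

**Lemma 3.1.** Take a concealment of strength $k$ in which the pairs of every $P_j$ have length at most $\delta_0$, and those of every $Q_j$ have length at most $\delta_1\ge\delta_0$. Put $M=\max_j|Q_j|$. If $\sqrt T\ge160(d+1)K^3M^2/\mu_{\min}$, then every learner satisfies $\mathcal R_{\delta_0}\mathcal R_{\delta_1}\ge2^{-12}kT$.

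**Theorem 3.1.** For every $d\ge3$, $K\ge2$ and $\delta_1\in(0,1)$, there are $K$ linear classifiers with the following properties.

1. We have $m_\delta\le3$ for all sufficiently small $\delta$.
2. If $\sqrt T\ge640(d+1)K^7$, then for every learner and every $\delta_0\in(0,\delta_1]$,
$$\mathcal R_{\delta_0}\cdot\mathcal R_{\delta_1}\ge2^{-15}KT.$$

The proof views a point of $\mathbb R^3$ as a monic cubic $p$, which classifier $j$ accepts when $p(j)\ge0$. The cubics with a double root at $j$ form a line in $H_j$. This line runs from the region that all other classifiers accept to the region that they all reject, and it crosses their boundaries one at a time. We place one short jump at each crossing.

Copies of this construction at different scales give all intermediate values of the crowding.

**Corollary 3.1.** For every $n\ge1$, there are fewer than $2^{n+1}$ classifiers in dimension $3$ and radii $0<\delta_0<\dots<\delta_n$ with $m_{\delta_l}\le2^{l+1}+3n$ such that the following holds. For $T$ at least polynomial in $2^n$, a learner with $\mathcal R_{\delta_0}=B$ has $\mathcal R_{\delta_l}\ge\max\{B,\,2^{l-15}T/B\}$ for all $1\le l\le n$.

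When $\delta_0=0$ there are no short jumps to hide behind. A second construction recovers most of the bound in high dimension.

**Theorem 3.2.** Fix $d\ge3$. There is $c_d>0$ such that, for every $\delta\in(0,1)$ and every $K=n^d$ with integer $n\ge2$, some $K$ linear classifiers have the following property. If $T\ge K^8/c_d$, then every learner satisfies
$$\mathcal R_0\cdot\mathcal R_\delta\ge c_dK^{1-2/d}\,T.$$

## 4 Learning Without the Radius

Throughout this section $T\ge K^2$. The full proofs are in Appendix B.

Our algorithms use follow-the-regularized-leader (FTRL). Given loss estimates $\hat\ell_t$ on a finite set of arms, FTRL chooses the distribution $\pi_t$ that minimizes $\Psi(p)+\sum_{s<t}\langle p,\hat\ell_s\rangle$, where
$$\Psi(p)=\sum_i\Big[\frac1{\eta_i}\Big(p_i\log\frac{p_i}\nu-p_i+\nu\Big)+\lambda\log\frac1{p_i}\Big]\ge0.$$
The parameters are $\eta_i>0$, $\nu\in(0,1)$ and $\lambda\ge0$. The *charge* of round $t$ is the observable quantity
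$$G_t=\min\Big\{\sum_i\eta_i\pi_t(i)\hat\ell_t(i)^2,\ \sum_i\pi_t(i)|\hat\ell_t(i)|\Big\}.$$

**Algorithm overview.** We guess the crowding and never estimate the radius. At *level* $l$, let $N_l(z)$ consist of the $\min\{2^l,K\}$ classifiers whose boundaries are nearest to $z$, with ties broken by index. Define the cell
$$C_l(i,z)=\begin{cases}\{i\}&\text{if }i\in N_l(z),\\ \{j\notin N_l(z):h_j(z)=h_i(z)\}&\text{otherwise.}\end{cases}$$
Level $l$ shares an observed loss across its cell. A level whose charges grow too large is discarded.

**Algorithm 1** (parameter $B\ge\sqrt T$)

1. Start FTRL on the arms $(j,l)$, for $j\in[K]$ and $0\le l\le\lceil\log_2K\rceil$. Use $\eta_{(j,l)}=B/(2^lT)$, $\nu=T^{-3}$ and $\lambda=0$.
2. In round $t$, draw $(i,l)\sim\pi_t$ and deploy $i$. Observe the report $z$ and the loss.
3. Set $\hat\ell_t=\ell_t(i)/\pi_t(C_l(i,z)\times\{l\})$ on $C_l(i,z)\times\{l\}$, and $\hat\ell_t=0$ elsewhere.
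4. Add $G_t$ to the account of level $l$. If that account exceeds $8B$, delete the level and restart FTRL on the remaining arms, keeping all accounts. If no level remains, play arbitrarily from then on.

**Theorem 4.1.** For every $\mathcal A$ and every $\delta\ge0$, Algorithm 1 has $\mathcal R_\delta=O\big((B+m_\delta T/B)\log^2T\big)$.

*Proof sketch.* If $2^l\ge m_\delta$, the cell computed from the report equals the cell computed from the hidden true features. The estimates of level $l$ are then unbiased, and its charges are small. Any other level can contribute a charge of only $O(B)$ before it is deleted.

A learner who knows $\delta$ can take $B=\sqrt{m_\delta T}$ and obtain $\tilde O(\sqrt{m_\delta T})$. We measure other learners against this rate.

**Corollary 4.1.** For every $\mathcal A$, some learner has $\sup_\delta\mathcal R_\delta/\sqrt{m_\delta T}=O(K^{1/4}\log^2T)$. For the classifiers and horizons of Theorem 3.1, this supremum is $\Omega(K^{1/4})$ for every learner.

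*Proof.* For the upper bound, take $B=K^{1/4}\sqrt T$. For the lower bound, call the supremum $\Pi$. Theorem 3.1 with small $\delta_0$ gives $\Pi\sqrt{3T}\cdot\Pi\sqrt{KT}\ge2^{-15}KT$. ∎

The next two results show that neither non-convexity nor $\delta_0>0$ can be dropped from Theorem 3.1.

**Theorem 4.2.** For every $\mathcal A$, one learner has regret $O(\sqrt{m_\delta T}\log^2T)$ for every $\delta$ and every sequence of $\delta$-bounded agents with convex costs.

*Proof sketch.* An agent with a convex cost stops on the boundary when he moves. Every report off the deployed boundary is therefore true, whatever $\delta$ is.

Say that $\mathcal A$ has *crossing number at most $\kappa$*, where $1\le\kappa\le K$, if it can be ordered so that $h_1(z),\dots,h_K(z)$ changes value at most $\kappa$ times for every $z$.

**Theorem 4.3.** Let $\mathcal A$ have crossing number at most $\kappa$, and let $\sqrt T\le B\le\sqrt{\kappa T}$. Then one learner has
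$$\mathcal R_0=O(B\log^2T),\qquad\sup_\delta\mathcal R_\delta=O\Big(\frac{\kappa T}B\log^2T+\sqrt{KT\log K}\Big).$$

*Proof sketch.* We compare neighboring blocks of classifiers at all dyadic scales. By (1), this gives loss estimates that are optimistic for every agent. For truthful agents they are unbiased, with average second moment $\tilde O(\kappa)$. The learner trusts the reports, audits herself with these estimates, and switches to EXP3 if the audit fails.

Chazelle and Welzl [8] proved that, for $d\ge2$, any $K$ points in $\mathbb R^d$ can be ordered so that every halfspace separates $O_d(K^{1-1/d})$ consecutive pairs. Split the coefficient vectors of $\mathcal A$ by the sign of a generic linear functional, and scale each group positively into an affine $d$-space. The sets $S(z)$ become halfspaces there, so $\kappa=O_d(K^{1-1/d})$. Taking $B=\sqrt T$ gives the upper bounds for $\delta_0=0$ stated in Section 1.1.

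The classifiers of Theorem 3.2 have $\kappa\le2K^{1-2/d}$, so the term $\kappa T/B$ is tight for them. Those of Theorem 3.1 have $\kappa\le3$. On that set, the best product $\mathcal R_{\delta_0}\mathcal R_{\delta_1}$ is $\tilde O(\sqrt K\,T)$ at $\delta_0=0$, and $\Omega(KT)$ at every $\delta_0\in(0,\delta_1]$.

## 5 Discussion and Open Questions

For finite action sets, the known-radius assumption of [9] cannot be removed at logarithmic cost. It can be replaced by convexity of the agents' costs.

Several questions remain. We do not know the price of an unknown positive radius in the plane. For $\delta_0=0$, the exponents $1-2/d$ and $1-1/d$ differ, which leaves open whether adaptation has a polynomial price in dimensions three and four. We have not optimized the horizons in the lower bounds. Finally, our upper bounds do not cover infinite action sets, or agents whose value depends on their score.

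## Appendix A Supplementary Material for Section 3

### A.1 Proof of Lemma 3.1

Relabel the classifiers so that some $o\in X$ has $S(o)=\{1\}$. Put
$$\gamma=\frac1{8(d+1)K},\qquad B=\mathcal R_{\delta_0},\qquad\varepsilon=\frac k{1024B}.$$

Consider truthful agents at $o$ with independent fair labels. Every learner has expected loss $T/2$. In hindsight, the better of classifiers $1$ and $2$ has expected loss $T/2-\frac12\mathbb E|\sum_ty_t|\le T/2-\sqrt T/4$. Some fixed label sequence therefore shows that $B\ge\sqrt T/4$. The hypothesis on $T$ now gives
$$\varepsilon\le\frac K{\sqrt T}\le\frac{\gamma\,\mu_{\min}}{20KM^2}.\tag{2}$$

**Step 1: Guards.** We first make classifiers outside $\mathcal A$ expensive. Each $H_j$ separates a private pair, so it meets the open cube. Choose $d+1$ *centers* on it in the open cube. We require that they affinely span $H_j$ and avoid the other boundaries. We also require that any $d+1$ centers not all from one boundary are affinely independent.

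A generic choice works. For the last requirement, it suffices to see that the relevant determinant is not identically zero. Order the prescribed boundaries so that the first and last differ. Choose the first point off the last boundary, and each later point outside the affine hull of its predecessors.

Let $n_j$ be the unit normal of $H_j$ pointing to the accepted side. For each center $g$ on $H_j$, create a *guard pair*: a truthful positive agent at $g+\theta n_j$ and a truthful negative agent at $g-\theta n_j$. For small $\theta>0$, classifier $j$ makes no mistake on its own $d+1$ pairs and exactly one mistake on each other pair.

Call a linear classifier *wild* if it agrees with no member of $\mathcal A$ on all of $X$ and the guards. We claim that, for small $\theta$, a wild classifier is mistake-free on at most $d$ pairs.

Otherwise, take counterexamples with $\theta\to0$ and unit coefficient vectors. Pass to a subsequence along which these vectors converge and the $d+1$ mistake-free pairs have fixed centers. The limit is a nonzero affine function that vanishes at those centers. They must therefore be the centers of one $H_j$, and the limit is a multiple of the function defining $j$. The multiple is positive because the pairs are oriented correctly. Since $X$ and all other centers avoid $H_j$, late members of the sequence agree with $j$ on $X$ and on all guards. This contradicts wildness.

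Fix such a $\theta$. On the populations below, a classifier that is not wild behaves exactly like a member of $\mathcal A$, and we identify the two.

**Step 2: Populations.** The population $\mathcal D_0$ consists of:

- the guards, with mass $\gamma$ each and total mass $1/4$;
- truthful positive agents at $o$, with mass $\varepsilon$;
- for each $j$ and each of the two labels, jumpers distributed as $2\varepsilon P_j$;
- truthful agents with features drawn from $\mu$ and fair labels, who take the remaining mass.

By (2), the remaining mass is at least $1/2$.

To obtain $\mathcal D_j$ for $j\ge2$, replace the *positive* jumpers $2\varepsilon P_j$ by $2\varepsilon Q_j$. Then adjust the truthful positive mass at each point of $X$ so that the law of $(x,y)$ is unchanged. The truthful positive mass left at $p$ is at least $\mu(p)/4-2\varepsilon M\ge\mu(p)/8$. The agents of $\mathcal D_0$ are $\delta_0$-bounded, and those of $\mathcal D_j$ are $\delta_1$-bounded.

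**Step 3: Losses.** In $\mathcal D_0$, the jumpers and the agents drawn from $\mu$ have fair labels, so they contribute equally to every classifier's expected loss. Compared with classifier $1$, every other member of $\mathcal A$ loses $\varepsilon$ more per round. Every wild classifier loses at least $\gamma$ more.

Passing to $\mathcal D_j$ lowers the loss of $j$ by $2\varepsilon(|Q_j|-|P_j|)=2\varepsilon$. It leaves the other members of $\mathcal A$ unchanged. It lowers the loss of a wild classifier by at most $2\varepsilon M\le\gamma$. Hence, in $\mathcal D_j$, every classifier other than $j$ has regret at least $\varepsilon$ per round.

**Step 4: Information.** We compare the laws of one observation under $\mathcal D_0$ and $\mathcal D_j$, using $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$.

- Against $i\in\mathcal A\setminus\{j\}$, none of the altered agents moves. The divergence is zero.
- Against $j$, the probabilities of $(p,+1)$ differ by $2\varepsilon(\partial Q_j(p)-\partial P_j(p))$, and nothing else differs. The divergence is at most $32\varepsilon^2K/k$.
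- Against a wild classifier, the laws differ by at most $8\varepsilon M$ in $\ell_1$ norm, and only on $X\times\{+1\}$. The divergence is at most $512\varepsilon^2M^2/\mu_{\min}$.

Let $T_j$ count the deployments of $j$, and let $\mathbb E_0,\mathbb E_j$ refer to i.i.d. agents from $\mathcal D_0,\mathcal D_j$. The regret on $\mathcal D_0$ is at most $B$. So wild classifiers are deployed at most $B/\gamma$ times in expectation, and some $j\ge2$ satisfies
$$\mathbb E_0T_j\le\frac B{\varepsilon(K-1)}\le\frac{2B}{\varepsilon K}=\frac{2048B^2}{kK}.$$
For this $j$, the chain rule bounds the divergence between the two transcripts by
$$\frac{64B\varepsilon}k+\frac{512B\varepsilon^2M^2}{\gamma\mu_{\min}}=\frac1{16}+\frac{k\varepsilon M^2}{2\gamma\mu_{\min}}\le\frac18,$$
where we used (2). By Pinsker's inequality, their total variation distance is at most $1/4$.

If $B^2\le kKT/8192$, then $\mathbb E_jT_j\le\mathbb E_0T_j+T/4\le T/2$. Step 3 gives $\mathcal R_{\delta_1}\ge\varepsilon T/2=kT/(2048B)$. Otherwise, $\mathcal R_{\delta_0}\mathcal R_{\delta_1}\ge B^2>kT/4096$. ∎

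### A.2 Proof of Theorem 3.1

Identify $(z_1,z_2,z_3)\in\mathbb R^3$ with the cubic $p(s)=s^3+z_1s^2+z_2s+z_3$. Classifier $j\in[K]$ accepts $p$ if $p(j)\ge0$. These are linear classifiers with distinct boundaries. If $d>3$, they ignore the other coordinates, which we hold fixed on $X$. Define
$$p^+(s)=s^3,\qquad p^-(s)=(s-K-1)^3,\qquad p_{ij}(s)=(s-i)(s-j)^2\quad(i\ne j).$$
Translate and rescale space so that these points lie in an open ball of diameter $\delta_1$ inside the cube.

A cubic has at most three roots, so no point lies on four boundaries. By compactness of the cube, $m_\delta\le3$ for small $\delta$. Also, $\{s:p(s)\ge0\}$ is a union of at most two intervals, one of them unbounded. The crossing number is therefore at most $3$.

Let $g_{ij}$ be the affine function of $s$ with $g_{ij}(i)=1$ and $g_{ij}(j)=-1$. Put
$$x_{ij}=p_{ij}+\theta g_{ij},\qquad z_{ij}=p_{ij}-\theta g_{ij}.$$
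For small $\theta>0$, these points stay in the ball, avoid all boundaries, and satisfy $\|x_{ij}-z_{ij}\|_2\le\delta_0$. At $l\notin\{i,j\}$, both cubics have the sign of $l-i$. Thus
$$S(x_{ij})=\{l:l\ge i\}\setminus\{j\},\qquad S(z_{ij})=\{l:l>i\}\cup\{j\}.$$

Fix $j$, and list $[K]\setminus\{j\}$ as $i_1<\dots<i_{K-1}$. Write $x^r=x_{i_rj}$ and $z^r=z_{i_rj}$, and add the end points $x^K=p^-$ and $z^0=p^+$. Then, including at the ends,
$$S(x^r)=\{i_r,\dots,i_{K-1}\},\qquad S(z^r)=\{i_{r+1},\dots,i_{K-1}\}\cup\{j\}.$$
Define two counting measures:
$$P_j\ \text{on}\ \{(x^r,z^r):1\le r\le K-1\},\qquad Q_j\ \text{on}\ \{(x^r,z^{r-1}):1\le r\le K\}.$$
Every one of these pairs is private to $j$, and $|Q_j|-|P_j|=1$. The pairs of $P_j$ have length at most $\delta_0$, and those of $Q_j$ have length at most $\delta_1$. The two measures have the same starting and ending points apart from $x^K$ and $z^0$. Hence
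$$\partial Q_j-\partial P_j=\mathbb 1_{p^+}-\mathbb 1_{p^-}\qquad\text{for every }j.$$

Let $X$ consist of $p^\pm$ and all the $x_{ij}$ and $z_{ij}$. Then $|X|\le2K^2$, and $z_{K1}$ is accepted only by classifier $1$. Let $\mu$ put mass $1/4$ on each of $p^\pm$ and spread the other half uniformly over $X$. The sum in Definition 3.1 is at most $8$, so we have a concealment of strength $K/8$. It has $M=K$ and $\mu_{\min}\ge1/(4K^2)$. Lemma 3.1 completes the proof. ∎

*Proof of Corollary 3.1.* Set $\delta_n=1/2$. For $l=n,\dots,1$, take the $2^l$ classifiers that Theorem 3.1 gives for the radius $\delta_l$. Then choose $\delta_{l-1}\in(0,\delta_l)$ so small that this copy has crowding at most $3$ at $\delta_{l-1}$.

In the union of the copies, those of size at most $2^l$ contribute less than $2^{l+1}$ to $m_{\delta_l}$. The others contribute at most $3$ each. Regret against the union is at least regret against any one copy, and Theorem 3.1 allows deployments outside that copy. This gives $B\,\mathcal R_{\delta_l}\ge2^{l-15}T$. Monotonicity in the radius gives $\mathcal R_{\delta_l}\ge B$. ∎

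### A.3 Proof of Theorem 3.2

Let $D=d-2$ and $U=\{0,\dots,n-1\}^D$. Write points as $(v,s,w)\in\mathbb R^D\times\mathbb R\times\mathbb R$. For $u\in U$, define a linear score and a vector by
$$\sigma_u(v,s,w)=w+2\langle u,v\rangle-s\|u\|^2,\qquad e_u=(u,\,1,\,1-\|u\|^2).$$
Then $\sigma_{u'}(e_u)=1-\|u-u'\|^2$. A move by $e_u$ thus raises the score $\sigma_u$ by one and raises no other score.

For $u\in U$ and $b\in[n^2]$, classifier $(u,b)$ accepts when $\sigma_u\ge b-\frac12$. There are $n^d=K$ such classifiers. Ordering them by $u$ and then by $b$ shows that the crossing number is at most $2n^D=2K^{1-2/d}$.

Let $\mu$ be uniform on the integer box
$$X=\{0,\dots,2n-1\}^D\times\{0,1\}\times\{-3Dn^2,\dots,n^2\}.$$
We have $|X|\le A_dK$, where $A_d=2^{D+1}(3D+2)$. Scores are integers on $X$, so $X$ avoids the boundaries. The point $e_0\in X$ is accepted only by $(0,1)$.

For $j=(u,b)$, let $P_j=0$. Let $Q_j$ be the uniform probability measure on the $n^D$ pairs
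$$(x,\ x+e_u),\qquad x=(v,\,0,\,b-1-2\langle u,v\rangle),\quad v\in U.$$
Both points lie in $X$. The pair is private to $j$, since $\sigma_u$ rises from $b-1$ to $b$ and no other score rises. The $2n^D$ end points are distinct, so
$$\sum_p\frac{\partial Q_j(p)^2}{\mu(p)}=\frac{2|X|}{n^D}\le\frac{2A_dK}{n^D}.$$

Translate and rescale $X$ into an open ball of diameter $\delta$ inside the cube. We obtain a concealment of strength $K^{1-2/d}/(2A_d)$, with $M=1$ and $\mu_{\min}\ge1/(A_dK)$. Apply Lemma 3.1 with $\delta_0=0$. ∎

## Appendix B Supplementary Material for Section 4

We condition on the sequence of agents and bound the regret against a fixed $j\in\mathcal A$. We write $\mathbb E_t$ for expectation given the rounds before $t$, and $a_t(i)=h_i(r_t(i))$. Thus $\ell_t(i)=\mathbb 1\{y_t=1\}-y_ta_t(i)$.

### B.1 A Bound for FTRL

**Lemma B.1.** Suppose that $\pi_t(i)\hat\ell_t(i)\ge-\lambda/2$ for all $t$ and $i$. Then, for every $n$ and every distribution $u$,
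$$\sum_{t\le n}\langle\pi_t-u,\hat\ell_t\rangle\le\Psi(u)+\sum_{t\le n}G_t.$$

*Proof.* Let $F_t$ be the objective minimized by $\pi_t$, and let $D$ be the Bregman divergence of $\Psi$. The minimizer has full support, so
$$F_{t+1}(\pi_{t+1})=F_t(\pi_t)+D(\pi_{t+1},\pi_t)+\langle\pi_{t+1},\hat\ell_t\rangle.$$
Sum over $t$, and use $F_1(\pi_1)\ge0$ and $F_{n+1}(\pi_{n+1})\le F_{n+1}(u)$. It remains to show that $\langle\pi_t-\pi_{t+1},\hat\ell_t\rangle-D(\pi_{t+1},\pi_t)\le G_t$.

This expression is a sum over coordinates. Dropping indices, each term is a value of the concave function $\phi(p)=\hat\ell\cdot(\pi-p)-D(p,\pi)$. We have
$$\phi'(2\pi)=-\hat\ell-\frac{\log2}\eta-\frac\lambda{2\pi}<0,$$
so it suffices to bound $\phi$ on $(0,2\pi]$. There $|p-\pi|\le\pi$ and $D(p,\pi)\ge(p-\pi)^2/(4\eta\pi)$. Hence $\phi\le\pi|\hat\ell|$ and $\phi\le\eta\pi\hat\ell^2$. ∎

In Sections B.3 and B.4 we use $K$ arms, a common rate $\eta$, and $\nu=1/K$. The comparator $u$ there mixes the point mass at $j$ with the uniform distribution, which receives weight $1/T$. Then
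$$\Psi(u)\le\frac{\log K}\eta+\lambda K\log(KT),\qquad\langle u,\ell_t\rangle\le\ell_t(j)+\frac1T.\tag{3}$$

### B.2 Proof of Theorem 4.1

Let $l=\lceil\log_2m_\delta\rceil$. We claim that $C_l(i,r_t(i))=C_l(i,x_t)$ for every $i$. This is clear if the agent does not move. If he moves, $H_i$ meets the segment from $x_t$ to $r_t(i)$, so it is within $\delta$ of both points. At most $2^l$ boundaries are that close to either point. Hence $i\in N_l(x_t)\cap N_l(r_t(i))$, and both cells equal $\{i\}$.

The cells $C_l(\cdot,x_t)$ partition $[K]$ into at most $2^l+2$ parts. The loss $\ell_t$ is constant on each part, because the agent moves against no classifier outside $N_l(x_t)$. While level $l$ is alive, it follows that $\mathbb E_t\hat\ell_t(j,l)=\ell_t(j)$. It also follows that the expected charge to this level in one round is at most
$$\frac B{2^lT}\sum_i\frac{\pi_t(i,l)}{\pi_t(C_l(i,x_t)\times\{l\})}\le\frac{B(2^l+2)}{2^lT}\le\frac{3B}T.$$
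Charges lie in $[0,1]$, so the final account $A$ of level $l$ satisfies $\mathbb E\,e^A\le e^{3(e-1)B}$. The level is therefore deleted with probability at most $e^{-2B}\le1/T$.

Let $\tau$ be the round in which level $l$ is deleted, or $T$ if there is no such round. Let $n=O(\log T)$ be the number of levels. Up to round $\tau$ there are at most $n$ runs of FTRL, and the total charge is at most $n(8B+1)$.

In every round, $\langle\pi_t,\hat\ell_t\rangle=\ell_t(\alpha_t)$. In every run, the point mass $u$ at $(j,l)$ satisfies
$$\Psi(u)\le\frac{2^lT}B\log\frac1\nu+\sum_i\frac\nu{\eta_i}\le\frac{6m_\delta T\log T}B+4.$$
Applying Lemma B.1 to each run gives
$$\sum_{t\le\tau}\big(\ell_t(\alpha_t)-\hat\ell_t(j,l)\big)\le n\Big(\frac{6m_\delta T\log T}B+8B+5\Big).$$
The event $\{t\le\tau\}$ is determined before round $t$, so taking expectations replaces $\hat\ell_t(j,l)$ by $\ell_t(j)$. The rounds after $\tau$ add at most $1$ in expectation. ∎

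### B.3 Proof of Theorem 4.2

Suppose an agent with convex cost moved to a point strictly on the accepted side of $H_i$. The point where his segment meets $H_i$ would be accepted and strictly cheaper. So every agent who moves against $i$ lands on $H_i$.

Run FTRL with $\lambda=2$. After deploying $i\sim\pi_t$ and observing $z$, set $\hat\ell_t=0$ if $z$ is rejected. Otherwise set
$$\hat\ell_t=-y_t\mathbb 1_C/\pi_t(C).$$
Here $C=\{i\}$ if $z\in H_i$. If $z\notin H_i$, then $C$ is the set of classifiers that accept $z$ strictly.

Let $C^*$ be the set of classifiers that accept $x_t$ strictly. Deploying $i\in C^*$ produces $C=C^*$. Deploying $i\notin C^*$ produces either a rejection or $C=\{i\}$, and the latter requires $\operatorname{dist}(x_t,H_i)\le\delta$. Therefore
$$\mathbb E_t\hat\ell_t(i)=\ell_t(i)-\mathbb 1\{y_t=1\}\ \text{ for all }i,\qquad\mathbb E_tG_t\le\eta(m_\delta+1).$$
Also $\sum_i\pi_t(i)|\hat\ell_t(i)|\le1$, so Lemma B.1 applies and $G_t\le1$.

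Use successive runs with $1/\eta=b=1,2,4,\dots$, ending a run once its total charge exceeds $b$. There are $O(\log T)$ runs. By (3), run $b$ contributes at most $b\log K+2K\log(KT)+b+1$ to $\sum_t\langle\pi_t-u,\hat\ell_t\rangle$.

By Markov's inequality, run $b$ exceeds its limit with probability at most $(m_\delta+1)T/b^2$. The expected sum of $b$ over the runs that start is thus at most
$$1+\sum_b2b\min\{1,(m_\delta+1)T/b^2\}=O(\sqrt{m_\delta T}).$$
The regret is $O(\sqrt{m_\delta T}\log K+K\log^2T)$, and $K\le\sqrt T$. ∎

### B.4 Proof of Theorem 4.3

Let $N=2^L$ be the least power of two that is at least $2KT$, so that $\log T\le L=O(\log T)$. Put $W=\kappa T/B\ge B$ and $q=B/W\le1$. Each round is an *audit* independently with probability $q$, and $\xi_t$ is the indicator of this event. We run FTRL on the audits only, with $\eta=1/B$ and $\lambda=2L$. Its current distribution in round $t$ is $\pi_t$.

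**The audit estimates.** Divide $N$ slots into consecutive groups, one for each classifier, in the low-crossing order. Give classifier $i$ at least $(N-K)\pi_t(i)$ slots, and let $\tilde\pi_t(i)$ be its share. Then $\pi_t\le2\tilde\pi_t$ and $\|\pi_t-\tilde\pi_t\|_1\le1/T$. Put $\bar\ell_t=\langle\tilde\pi_t,\ell_t\rangle$.

Slots inherit the values of $h$, $a_t$ and $\ell_t$ from their classifiers. For a dyadic block $J$ of slots at depth $1,\dots,L$, let $J'$ be its sibling. Let $h_J(z)$ and $a_J$ be the averages of $h_\omega(z)$ and $a_t(\omega)$ over $\omega\in J$.

In an audit, draw a uniform slot $U$, deploy its classifier, and observe $z$. Define
$$\Delta_J=\frac N{|J|}\,\mathbb 1\{U\in J\}\,\big(h_U(z)-h_{J'}(z)\big).$$
By (1), $\mathbb E_U\Delta_J\ge a_J-a_{J'}$, with equality for a truthful agent. For a slot $\omega$, set
$$f(\omega)=-\tfrac12\sum_{J\ni\omega}\Delta_J\ \text{ if }y_t=1,\qquad f(\omega)=-\tfrac12\sum_{J\ni\omega}\Delta_{J'}\ \text{ if }y_t=-1.$$
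Let $\hat\ell_t(i)$ be the average of $f$ over the slots of $i$. Telescoping along the blocks that contain $\omega$ gives
$$\ell_t(\omega)-\bar\ell_t=-\frac{y_t}2\sum_{J\ni\omega}(a_J-a_{J'}).$$
For either label, it follows that
$$\mathbb E_U\hat\ell_t(i)\le\ell_t(i)-\bar\ell_t,\quad\text{with equality for a truthful agent.}\tag{4}$$

Let $b_l=h_U(z)-h_{J'}(z)\in[-1,1]$, where $J$ is the block of depth $l$ that contains $U$. The function $f$ is a sum of $L$ terms. The $l$-th equals $-2^{l-1}b_l$ on one block of depth $l$ and vanishes elsewhere. Using $\pi_t\le2\tilde\pi_t$, Jensen's inequality and Cauchy–Schwarz, we get
$$\sum_i\pi_t(i)|\hat\ell_t(i)|\le L,\qquad\sum_i\pi_t(i)\hat\ell_t(i)^2\le L\sum_{l=1}^L2^{l-1}b_l^2.$$
So Lemma B.1 applies, and $V_t:=G_t-\langle\pi_t,\hat\ell_t\rangle$ satisfies $|V_t|\le2L$.

For a truthful agent, $b_l\ne0$ only if $\omega\mapsto h_\omega(x_t)$ is non-constant on the block of depth $l-1$ that contains $U$. At most $\kappa$ of the $2^{l-1}$ blocks of that depth have this property. Together with (4), this gives
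$$\mathbb E_UV_t\le\frac{\kappa L^2}B+\frac1T\qquad\text{for a truthful agent.}\tag{5}$$

For arbitrary agents and any stopping time $\tau\le T$, Lemma B.1, (3) and (4) yield
$$q\,\mathbb E\sum_{t\le\tau}\big(\bar\ell_t-\ell_t(j)\big)\le O(BL^2)+\mathbb E\sum_{t\le\tau}\xi_tV_t,\tag{6}$$
where we used $K\le\sqrt T\le B$.

**The learner.** Outside audits, she samples from Hedge over $K+1$ experts: the $K$ classifiers, and an expert that samples from $\tilde\pi_t$. After every round she updates Hedge as if the report were true. If all agents are truthful, the cumulative loss of Hedge's mixture exceeds that of any expert by at most $\sqrt{T\log(K+1)}$, on every prefix [7, Theorem 2.2].

She also accumulates the observable quantities
$$Z_t=\ell_t(\alpha_t)+\frac{\xi_t}q\big(V_t-\ell_t(\alpha_t)\big).$$
They satisfy
$$\mathbb E_tZ_t=\mathbb E_t\ell_t(\alpha_t)-\bar\ell_t+\frac{\mathbb E_t[\xi_tV_t]}q,\qquad|Z_t|\le\frac{4L}q\le4LW,\qquad\mathbb E_tZ_t^2\le\frac{20L^2}q.\tag{7}$$
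Let $\tau$ be the first round in which their sum exceeds $23L^2W$, or $T$ if there is none. After round $\tau$ she runs a fresh copy of EXP3, whose expected regret is $O(\sqrt{KT\log K})$ [19].

**Arbitrary agents.** Divide (6) by $q$ and use (7). This gives
$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\alpha_t)-\ell_t(j)\big)\le O(WL^2)+\mathbb E\sum_{t\le\tau}Z_t=O(WL^2).$$
Adding the regret of EXP3 proves the second bound of the theorem.

**Truthful agents.** Consider the process with the switch to EXP3 disabled. By (5), (7) and Hedge's guarantee against the extra expert, every prefix satisfies
$$\sum_{t\le n}\mathbb E_tZ_t\le\sqrt{T\log(K+1)}+L^2W+1\le3L^2W.$$

We use Freedman's inequality [13]. If a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $v$, then it ever reaches $s$ with probability at most $\exp(-s^2/(2v+2bs/3))$. Apply this to the increments $Z_t-\mathbb E_tZ_t$. Since $T/q=W^2/\kappa\le W^2$, we may take $b=8LW$, $v=20L^2W^2$ and $s=20L^2W$. The threshold is then crossed with probability at most $e^{-L}\le1/T$. So enabling the switch changes the expected loss by at most $1$.

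With the switch disabled, the rounds outside audits contribute regret at most $\sqrt{T\log(K+1)}$. By (5) and (6) with $\tau=T$, the audits contribute at most $O(BL^2)+q(L^2W+1)=O(BL^2)$. This proves the first bound. ∎
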